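\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\cqfd}{\hfill$\Box$\medskip}

\title{Error structures and singular Fisher information:\\ a Nash theorem for degenerate metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\noindent{\bf Abstract}
Bouleau and Chorro attach an error structure to a regular statistical model by inverting its Fisher information, and they leave open the case where this matrix is singular. We determine which fields of positive semi-definite matrices are the Fisher information of a regular (in particular identifiable) model. No assumption is made on the rank or on the singular set. For a smooth field $J$ on an open set of $\R^d$, two conditions are necessary and sufficient: the distance defined by $J$ separates the points, and the circulation $\oint J\,d\theta$ along a small loop is negligible compared with the $J$-length of the loop. An experiment with $2d+2$ outcomes is then enough, and $J$ is induced by an injective $C^1$ map into $\R^{2d+1}$. This extends Nash's $C^1$ embedding theorem to degenerate metrics. For fields that are only continuous the two conditions are not sufficient, and we give a criterion in terms of the squared field operator.\\

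\textbf{Mathematical subject classification (2020):} 62B11, 53C42, 31C25, 58K05, 62F10.\\

\textbf{Keywords:} Fisher information, singular model, squared field operator, isometric embedding, degenerate metric, Morse--Sard theorem.

\section{Introduction}
\subsection{An accuracy that no regular experiment can produce}

Suppose that we prescribe, at each value $\theta$ of a parameter, the matrix $J(\theta)$ of the information that a measuring device should give. Can the device be built? When $J$ is continuous and positive definite the answer is always yes. By Nash's theorem \cite{Nash}, $J=Du^tDu$ for an injective $C^1$ map $u$ into a Euclidean space, and it is enough to observe $u(\theta)$ plus a standard Gaussian noise.

Now consider on $\R^3$ the polynomial field
\begin{equation}\label{example}
J=(dz+x\,dy)^2+(x^2+y^2+z^2)(dx^2+dy^2).
\end{equation}
It is positive definite except at the origin, and $J+\varepsilon I$ is a Fisher information for every $\varepsilon>0$. Yet $J$ is not the information of any regular model.

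To see this, let $f(\cdot,\theta)$ be the densities of a regular model and put $\Phi(\theta)=2\sqrt{f(\cdot,\theta)}$. This is a $C^1$ map into a Hilbert space, and the information is $J=D\Phi^*D\Phi$. Let $\gamma$ be a closed curve and $\ell(\gamma)=\int(\dot\gamma^tJ\dot\gamma)^{1/2}dt$ its length. Since $\oint_\gamma d\Phi=0$, for every $\theta_0$ we have
\begin{equation}\label{circ}
\Big|\oint_\gamma J\,d\theta\Big|=\Big|\oint_\gamma (D\Phi-D\Phi(\theta_0))^*d\Phi\Big|\le \sup_\gamma\|D\Phi-D\Phi(\theta_0)\|\ \ell(\gamma).
\end{equation}
So the circulation is $o(\ell(\gamma))$ when $\gamma$ shrinks to $\theta_0$. For the field (\ref{example}) and the circle $x^2+y^2=r^2$, $z=0$, the third component of the circulation is $\pi r^2$ and the length is at most $2\sqrt2\pi r^2$. This is a contradiction.

We shall prove that for smooth fields this obstruction is the only one, apart from the one that comes from identifiability.

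\subsection{The realization problem}

An error structure is a probability space equipped with a local Dirichlet form that has a squared field operator $\Gamma$. Bouleau and Chorro \cite{BC} derive one from a regular model by their fundamental identification $\Gamma[F]=dF\,J^{-1}dF^t$. They assume that $J$ is invertible, and in their conclusion they propose the singular case as a further problem. The formula for $\Gamma$ is easily extended if the value $+\infty$ is allowed. What example (\ref{example}) shows is that the error calculi obtained in this way no longer all come from experiments. Our purpose is to find those that do.

Identifiable models with singular information have a well developed estimation theory \cite{RCBR}, and a Cramer--Rao inequality for singular models is proved in \cite{JLS}. In these works the model is given. The converse problem has been treated for positive definite fields by L\^e \cite{Le}, who realizes compact statistical manifolds on finite sample spaces, and in \cite{CMS}, where the Gaussian construction above appears.

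In geometry, the problem is to induce a semi-definite metric by a $C^1$ map. The theorems of Nash \cite{Nash} and Kuiper \cite{Kuiper} require a definite metric. Isometric maps with singularities are discussed by Gromov \cite[\S\S2.4.9--2.4.11]{Gromov}, and Kossowski \cite{Kos} realizes locally certain analytic singular metrics on surfaces. Petrunin \cite{Pet} and Le Donne \cite{LD} construct length-preserving maps from non-Riemannian spaces. These maps are only Lipschitz, so they are not subject to (\ref{circ}). We know of no earlier necessary and sufficient condition that allows an arbitrary rank and an arbitrary singular set.

The difficulty is that Nash's construction makes errors that are small in the Euclidean sense, whereas we need errors that are small compared with $J$ itself. The coordinates and the usual cut-off functions cannot be used, since their error $\Gamma$ is unbounded near the singular set. Most of the work consists in building functions to replace them.

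The results are stated in Section 2. Section 3 constructs these functions. It borrows Morse's induction on the order of vanishing \cite{Morse} and the removal of thin Lipschitz strips used by Alberti, Cs\"ornyei and Preiss \cite{ACP}. Section 4 builds the model by means of Nash's spirals. Section 5 gives explicit criteria and two counterexamples.

\section{Regular models and the realization theorems}

\subsection{Regular models}

Throughout, $\Theta$ is a connected open subset of $\R^d$, $d\ge1$, and curves are piecewise $C^1$. We use the definition of \cite{IH} adopted in \cite{BC}. A model $P_\theta=f(\cdot,\theta)\mu$, with $\mu$ $\sigma$-finite, is \emph{regular} when:
\begin{itemize}
\item[(a)] $f>0$, and $f(x,\cdot)$ is continuous for $\mu$-almost every $x$;
\item[(b)] the map $\Phi:\theta\mapsto2\sqrt{f(\cdot,\theta)}$ is of class $C^1$ from $\Theta$ into $L^2(\mu)$;
\item[(c)] $\Phi$ is injective.
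\end{itemize}
Its Fisher information is $J=D\Phi^*D\Phi$.

\subsection{The squared field operator of a singular matrix}

Let $J$ be any continuous field of symmetric positive semi-definite matrices on $\Theta$. We identify symmetric matrices with quadratic forms, and $Jv$ with the covector $v'\mapsto v^tJv'$. At each point, for a vector $v$ and a covector $\alpha$, we put
$$|v|_J=(v^tJv)^{1/2},\qquad |\alpha|_*=\inf\{c\ge0:\ |\alpha(v')|\le c|v'|_J\ \mbox{ for all }v'\}.$$
Thus $|\alpha|_*$ is finite exactly when $\alpha$ is of the form $Jv$, and
\begin{equation}\label{norms}
|Jv|_*=|v|_J,\qquad |\alpha|\le\|J\|^{1/2}|\alpha|_*\quad\mbox{if }|\alpha|_*<\infty .
\end{equation}
The fundamental identification becomes
$$\Gamma[F]=|dF|_*^2\in[0,+\infty].$$
We write $\ell(\gamma)=\int|\dot\gamma|_J\,dt$, and $d_J(\theta,\theta')$ denotes the infimum of $\ell(\gamma)$ over the curves of $\Theta$ joining $\theta$ to $\theta'$.

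For a locally Lipschitz function $F$, inequalities involving $dF$ are understood almost everywhere. If the form $\alpha$ and the function $e\ge0$ are continuous on an open set $O$, then $|dF-\alpha|_*\le e$ on $O$ if and only if
\begin{equation}\label{curves}
\Big|F(\gamma(1))-F(\gamma(0))-\int_\gamma\alpha\Big|\le\int_0^1e(\gamma)\,|\dot\gamma|_J\,dt
\end{equation}
for \emph{every} curve $\gamma$ of $O$. Indeed the first inequality gives (\ref{curves}) for almost every small translate of $\gamma$ by Fubini's theorem, hence for $\gamma$ by continuity. The converse follows by differentiating along segments.

\subsection{The main results}

\noindent\textbf{Hypothesis (S):} $d_J(\theta,\theta')>0$ whenever $\theta\ne\theta'$.\\

\noindent\textbf{Hypothesis (L):} for every $\theta_0\in\Theta$ and $\varepsilon>0$ there is a neighbourhood of $\theta_0$ in which every closed curve $\gamma$ satisfies
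$$\Big|\oint_\gamma J(\theta)\,d\theta\Big|\le\varepsilon\,\ell(\gamma).$$

\begin{theorem}\label{main}
Let $J$ be a $C^\infty$ field of positive semi-definite matrices on $\Theta$. The following are equivalent.
\begin{itemize}
\item[1)] $J$ is the Fisher information of a regular model.
\item[2)] $J$ satisfies {\bf(S)} and {\bf(L)}.
\item[3)] $J=Du^tDu$ for an injective $C^1$ map $u:\Theta\to\R^{2d+1}$.
\item[4)] $J$ is the Fisher information of a regular model on a sample space with $2d+2$ points.
\end{itemize}
\end{theorem}

In general the information of a regular model is only continuous. For such fields (S) and (L) are not sufficient (Proposition \ref{rough}). The criterion is then that $J$ can be recovered from the quantities whose error is at most one.

\begin{theorem}\label{cont}
Let $J$ be a continuous field of positive semi-definite matrices and $\mathcal F=\{F\in C^1(\Theta):\Gamma[F]\le1\}$. Then $J$ is the Fisher information of a regular model if and only if $\mathcal F$ separates the points of $\Theta$ and
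\begin{equation}\label{sharp}
v^tJ(\theta)v=\sup_{F\in\mathcal F}\,(dF_\theta(v))^2\qquad\mbox{for all }\theta\in\Theta,\ v\in\R^d .
\end{equation}
\end{theorem}

\noindent\textbf{Proof of the necessary conditions:} For a regular model, $d_J(\theta,\theta')\ge\|\Phi(\theta)-\Phi(\theta')\|$ gives (S), and (\ref{circ}) gives (L). The functions $\langle\xi,\Phi\rangle$, $\|\xi\|\le1$, belong to $\mathcal F$, separate the points and attain the supremum in (\ref{sharp}). In Theorem \ref{main}, 4) obviously implies 1), and 3) implies 1) through the model $\mathcal N(u(\theta),I)$.\cqfd

It remains to prove that 2) implies 3) and 4), and the sufficiency in Theorem \ref{cont}.

\section{Quantities with a continuous error}

In this section $J$ is $C^\infty$ and satisfies (S) and (L).

\subsection{Lipschitz primitives and cut-off functions}

\begin{lemma}\label{prim}
a) Let $w$ be a continuous vector field near $\theta_0$ and $\varepsilon>0$. On some ball around $\theta_0$ there is a Lipschitz function $P$ with $|dP-Jw|_*\le\varepsilon$.

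b) Let $K\subset O\subset\Theta$ with $K$ compact and $O$ open. There is a Lipschitz function $\chi:\Theta\to[0,1]$, equal to $1$ on $K$, with compact support in $O$ and with $|d\chi|_*$ bounded.
\end{lemma}

\pf a) By (\ref{norms}) we may suppose that $w$ is a constant $v$. By (L) there is a ball $B\Subset\Theta$ centred at $\theta_0$ in which $|\oint_\gamma Jv|\le\varepsilon\ell(\gamma)$ for all closed curves. As in the classical construction of subsolutions of a Hamilton--Jacobi equation, put
$$P(\theta)=\inf\Big\{\int_\gamma Jv+\varepsilon\ell(\gamma):\ \gamma\mbox{ joins }\theta_0\mbox{ to }\theta\mbox{ in }B\Big\}.$$
Closing $\gamma$ by a segment shows that $P$ is finite. Concatenation with a given curve, and with its reverse, gives (\ref{curves}) for $P$ with $\alpha=Jv$ and $e=\varepsilon$. In particular $P$ is Lipschitz.

b) Take $O'$ open with $K\subset O'\Subset O$. The function $d_J$ is continuous, so by (S) it has a lower bound $c>0$ on $K\times\partial O'$. Then $d_J(K,\cdot)\ge c$ outside $O'$, and $\chi=(1-2d_J(K,\cdot)/c)^+$ is suitable.\cqfd

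These functions cannot be smoothed by convolution, because translations do not respect $|\cdot|_*$. We shall smooth them by an argument of Morse--Sard type.

\subsection{A decomposition of the parameter space}

Let $S$ be a smooth embedded submanifold of $\Theta$. Consider a chart $(x,y)\in\R^r\times\R^k$ of $S$ in which the $x$-block $g$ of the restriction $J_S$ of $J$ is positive definite. The values $r=0$ and $k=0$ are allowed. Completing the square gives
\begin{equation}\label{square}
J_S=g(dx-A\,dy)+q(dy),
\end{equation}
where the matrix $A$ and the form $q\ge0$ depend smoothly on $(x,y)$. A curve with $\dot x=A\dot y$ is called \emph{horizontal}. Its length is $\int q(\dot y)^{1/2}dt$.

\begin{definition}
A compact set $K\subset\Theta$ is \emph{laminar} if it lies in such a chart of some submanifold, and $q$ vanishes on $K$ together with all its derivatives.
\end{definition}

\begin{lemma}\label{sard}
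$\Theta$ is a countable union of laminar compact sets.
\end{lemma}

\pf We prove the assertion for every submanifold $S$ by induction on its dimension. It is clear in dimension $0$. For each $r$, the points where $J_S$ has rank $r$ are covered by countably many charts of the form (\ref{square}) with $x\in\R^r$, and in these charts they are the zeros of $q$. The zeros of infinite order form a closed subset of the chart, hence a countable union of laminar compact sets. Any other zero belongs to one of the sets
$$\{\partial^\beta q_{ij}=0,\ \nabla\partial^\beta q_{ij}\ne0\},$$
where $\beta$ is a multi-index. These are countably many hypersurfaces of $S$, and the induction hypothesis applies to them.\cqfd

\subsection{Smoothing near a laminar set}

\begin{lemma}\label{flat}
Let $K$ be laminar, $\theta_0\in K$ and $0<\varepsilon<1$. Let $F$ be Lipschitz near $\theta_0$ with $|dF|_*\le2$. Then $\theta_0$ has an open neighbourhood $B$ in $\Theta$ with the following property. For every $\delta>0$ there are, on $B$, a Lipschitz function $\tilde F$, a continuous vector field $w$ and a continuous function $e$ such that
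$$|\tilde F-F|\le\delta,\qquad |w|_J\le5,\qquad |d\tilde F-Jw|_*\le e\le3,\qquad e\le\varepsilon\ \mbox{ on }K\cap B .$$
\end{lemma}

\pf We use the chart (\ref{square}) attached to $K$. After a linear change of $x$ we have $g(\theta_0)=I$. Let $v_1,\ldots,v_r\in\R^d$ be the vectors $\partial/\partial x_i$ at $\theta_0$. For a small $\varepsilon'\le\varepsilon/(4\sqrt d)$, Lemma \ref{prim} gives a Lipschitz map $V=(V_1,\ldots,V_r)$ on a neighbourhood of $\theta_0$ in $\Theta$ with $|dV_i-Jv_i|_*\le\varepsilon'$.\\

\emph{Step 1: the image of $K$ by $(V,F)$ lies in thin strips.} Let $X\times Y$ be a small product of balls of the chart, centred at $\theta_0$. For a tangent vector $\xi=\sum\xi_i\,\partial/\partial x_i$ at a point of $X\times Y$, the numbers $v_i^tJ\xi$ and $|\xi|_J$ differ from $\xi_i$ and $(\sum\xi_i^2)^{1/2}$ by a small multiple of the latter. We apply (\ref{curves}) to the segments of a slice $X\times\{y\}$. If $\varepsilon'$ and the balls are small enough, we get
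\begin{equation}\label{slice}
|V(x,y)-V(x',y)|\ge\tfrac23|x-x'|,\qquad |F(x,y)-F(x',y)|\le\tfrac83|x-x'| .
\end{equation}
By McShane's extension theorem, $F=f_y(V)$ on this slice for some $4$-Lipschitz function $f_y:\R^r\to\R$.

Let $K_0$ be the part of $K$ in the product of the closed balls of half the radii. In what follows $s$ is small and the constants $C$ do not depend on $s$. Cover $K_0$ by $M\le Cs^{-d}$ balls of the chart, with radius $s$ and centres $(x_j,y_j)\in K_0$. From a point $(x,y)$ of the $j$-th ball, follow the horizontal curve above the segment $[y,y_j]$. It ends in the slice $X\times\{y_j\}$ and stays within distance $Cs$ of $(x_j,y_j)$. There $\|q\|\le Cs^{2d}$ by Taylor's formula, so the length of the curve is at most $Cs^{d+1}$. Since $|dF|_*$ and $|dV_i|_*$ are bounded, we obtain, with $f_j=f_{y_j}$,
\begin{equation}\label{strips}
(V,F)(K_0)\subset\bigcup_{j=1}^M\{(z,t)\in\R^r\times\R:\ |t-f_j(z)|\le\eta\},\qquad\eta=Cs^{d+1}.
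\end{equation}
The total width is of order $M\eta=O(s)$.\\

\emph{Step 2: removal of the strips.} Rearranging the values $f_j(z)$ in increasing order for each $z$ changes neither the union in (\ref{strips}) nor the Lipschitz bound. So we suppose $f_1\le\cdots\le f_M$ and define the $4$-Lipschitz functions
$$a_1=f_1-2\eta,\qquad a_{j+1}=\max(f_{j+1}-2\eta,\ a_j+4\eta).$$
The intervals $[a_j,a_j+4\eta]$ have disjoint interiors, and their union contains each $[f_j-2\eta,f_j+2\eta]$. Indeed, if $i\le j$ is the last index with $a_i=f_i-2\eta$, the intervals of indices $i,\ldots,j$ are adjacent and cover $[f_i-2\eta,a_j+4\eta]$. Put
$$\psi_0(z,t)=t-\sum_{j=1}^M\min\big((t-a_j(z))^+,\,4\eta\big)$$
and let $\psi$ be the convolution of $\psi_0$ with an even mollifier of radius less than $\eta/5$. Near almost every point, at most one term of the sum is not constant. Therefore
$$|\psi-t|\le4M\eta,\qquad|\nabla_z\psi|\le4,\qquad0\le\partial_t\psi\le1,\qquad\partial_t\psi=0\ \mbox{ on }(V,F)(K_0).$$

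Choose $B$, independently of $s$, so small that $F$ and $V$ are Lipschitz on $B$, that $K\cap B\subset K_0$, and that $|\sum c_iv_i|_J\le\frac54|c|$ on $B$ for all $c\in\R^r$. Set
$$\tilde F=\psi(V,F),\qquad w=\sum_i\partial_{z_i}\psi(V,F)\,v_i,\qquad e=\varepsilon+2\,\partial_t\psi(V,F).$$
The chain rule gives $|d\tilde F-Jw|_*\le e$, and $|\tilde F-F|\le\delta$ for small $s$. The other assertions are clear.\cqfd

\subsection{Global smoothing}

\begin{definition}
For $O\subset\Theta$ open, $\M(O)$ is the set of continuous $1$-forms $\alpha$ on $O$ with the following property: for every $\theta_0\in O$ and $\varepsilon>0$ there is $v\in\R^d$ such that $|\alpha-Jv|_*\le\varepsilon$ near $\theta_0$. We put $\A(O)=\{F\in C^1(O):dF\in\M(O)\}$, and we omit $O$ when $O=\Theta$.
\end{definition}

\noindent\textbf{Remarks A: i)} By a partition of unity, a continuous form $\alpha$ is in $\M(O)$ if and only if for each $\varepsilon>0$ there is a smooth vector field $w$ with $|\alpha-Jw|_*\le\varepsilon$ on $O$. A continuous $w$ does as well. In particular $\Gamma[F]$ is finite and continuous for $F\in\A(O)$.

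\textbf{ii)} $\M(O)$ is a module over the continuous functions. Hence $\A(O)$ is stable under composition with $C^1$ functions of several variables.\cqfd

\begin{proposition}\label{reg}
Let $F$ be locally Lipschitz and $w$ a continuous vector field on $O$, with $|dF-Jw|_*\le c$ for a constant $c>0$. For every open $O'\Subset O$ and every $\delta>0$ there is $G\in\A(O')$ such that $|G-F|\le\delta$ and $|dG-Jw|_*\le10c$ on $O'$.
\end{proposition}

\pf We may suppose $c=1$. Let $H=\overline{O'}$. Let $\mathcal C$ be the set of continuous functions $e\ge0$ on $O$ for which there are a locally Lipschitz $\tilde F$ and a continuous $\tilde w$ on $O$ with
\begin{equation}\label{half}
|\tilde F-F|\le\delta/2,\qquad|\tilde w-w|_J\le5,\qquad|d\tilde F-J\tilde w|_*\le e .
\end{equation}
This set is convex.\\

\emph{Step 1: for every probability $\rho$ on $H$, $\inf_{e\in\mathcal C}\int e\,d\rho=0$.} Fix $0<\varepsilon<1$. Let $K$ be one of the sets of Lemma \ref{sard} and $\theta_0\in K\cap H$. Take $P$ with $|dP-Jw|_*\le\varepsilon$ near $\theta_0$, apply Lemma \ref{flat} to $F-P$, and add $P$ back. We get a neighbourhood $B\subset O$ of $\theta_0$ and, for every $\delta'>0$, a triple $(F_B,w_B,e_B)$ on $B$ such that
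$$|F_B-F|\le\delta',\quad|w_B-w|_J\le5,\quad|dF_B-Jw_B|_*\le e_B\le4,\quad e_B\le2\varepsilon\mbox{ on }K\cap B.$$

Countably many of the sets $K\cap B$ cover $H$. By inner regularity there are disjoint compact sets $H_1,\ldots,H_m$, of total $\rho$-measure at least $1-\varepsilon$, each contained in one of these sets, say $H_i\subset K_i\cap B_i$. Lemma \ref{prim} gives cut-off functions $\chi_i$, equal to $1$ on $H_i$, whose supports are disjoint and contained in the $B_i$. We now choose $\delta'\le\delta/2$ such that $\delta'\sum|d\chi_i|_*\le\varepsilon$, and we put
$$\tilde F=F+\sum_i\chi_i(F_{B_i}-F),\qquad\tilde w=w+\sum_i\chi_i(w_{B_i}-w).$$
Then (\ref{half}) holds with $e=1-\sum\chi_i+\sum\chi_ie_{B_i}+\varepsilon$. This function is at most $5$, and at most $3\varepsilon$ on the $H_i$. Hence $\int e\,d\rho\le8\varepsilon$.\\

\emph{Step 2: some $e\in\mathcal C$ satisfies $e<\frac12$ on $H$.} Otherwise the restrictions to $H$ of the elements of $\mathcal C$ do not meet the open convex set $\{e<\frac12\}$ of $C(H)$. The Hahn--Banach theorem separates these two sets by a non-zero measure. This measure is bounded above on $\{e<\frac12\}$, so it is positive. After normalization it is a probability $\rho$ with $\int e\,d\rho\ge\frac12$ for all $e\in\mathcal C$, which contradicts Step 1.\\

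\emph{Step 3: iteration.} By Step 2 we can halve the bound on $|dF-Jw|_*$ in a neighbourhood of $H$. Starting from $(F_0,w_0)=(F,w)$ and rescaling at each step, we obtain pairs $(F_n,w_n)$ on decreasing neighbourhoods of $H$ with
$$|dF_n-Jw_n|_*\le2^{-n},\qquad|w_{n+1}-w_n|_J\le5\cdot2^{-n},\qquad|F_{n+1}-F_n|\le2^{-n-1}\delta .$$
By (\ref{norms}), $Jw_n$ converges uniformly on $H$ to a continuous form $\alpha$, and $|\alpha-Jw_n|_*\le10\cdot2^{-n}$. Thus $\alpha\in\M(O')$. Moreover $F_n$ converges uniformly to a function $G$, and $dF_n\to\alpha$ in $L^\infty(O')$. So $G$ is of class $C^1$ on $O'$ and $dG=\alpha$.\cqfd

\begin{corollary}\label{tools}
a) Let $\alpha\in\M$, $\theta_0\in\Theta$ and $\varepsilon>0$. On some ball $B$ around $\theta_0$ there is $F\in\A(B)$ with $|dF-\alpha|_*\le\varepsilon$.

b) The cut-off functions of Lemma \ref{prim} can be chosen in $\A$. Every continuous function on a compact subset of $\Theta$ is a uniform limit of elements of $\A$.
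\end{corollary}

\pf a) Approximate $\alpha$ by some $Jv$, then apply Lemma \ref{prim} a) and Proposition \ref{reg}.

b) Apply Proposition \ref{reg} to $\chi$, with $w=0$, $\delta=\frac14$ and $O'$ containing the support of $\chi$. Compose the result with a smooth function with values in $[0,1]$ that vanishes on $]-\infty,\frac13]$ and equals $1$ on $[\frac23,\infty[$, and extend by zero. The last assertion follows from the Stone--Weierstrass theorem.\cqfd

\section{Construction of the model}

Until Section 4.4 we keep the hypotheses of Section 3, and $N=2d+1$. For a $C^1$ map $u=(u_i)$ we write $J_u=Du^tDu=\sum du_i^2$.

\subsection{Adding a square}

\begin{lemma}\label{twist}
Let $u\in\A^N$, let $B\Subset\Theta$ be an open ball, $F\in\A(B)$, and let $a\in\A$ have compact support in $B$. For every $\eta>0$ there is $\tilde u\in\A^N$, equal to $u$ outside the support of $a$, such that
$$|\tilde u-u|\le\eta,\qquad\|D\tilde u-Du\|\le|a|\,|dF|+\eta,\qquad-\eta J\le J_{\tilde u}-J_u-a^2dF^2\le\eta J .$$
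\end{lemma}

\pf Since $u$ need not be an immersion, we first construct approximate normal vectors. Let $\tau>0$. Choose smooth vector fields $w_i$ with $|du_i-Jw_i|_*\le\tau/2$, and let $W$ be the $d\times N$ matrix with columns $w_i$. The matrices of rank less than $d$ form a finite union of submanifolds of codimension at least $N-d+1>d$. Hence, for almost every constant matrix $Q$, the matrix $W+Q$ has rank $d$ at all points of $B$. Taking $Q$ small, we may suppose that $W$ has rank $d$ on $B$ and that $|du_i-Jw_i|_*\le\tau$ there.

The kernel of $W$ is a vector bundle of rank $d+1\ge2$ over a ball, so it has two continuous orthonormal sections $\nu_1,\nu_2$. Since $W\nu_j=0$, we have $|\nu_j\cdot du|_*\le\sqrt N\tau$. We approximate these sections by Corollary \ref{tools} b) and apply the Gram--Schmidt process. Near the support of $a$ we obtain two orthonormal fields with components of class $\A$, still denoted by $\nu_j$, such that $|\nu_j\cdot du|_*\le2\sqrt N\tau$.

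Following Nash, put
$$\tilde u=u+\frac a\lambda\,(\nu_1\sin\lambda F+\nu_2\cos\lambda F).$$
Then $\tilde u\in\A^N$ and $D\tilde u=Du+a\,\zeta\otimes dF+E$, where $\zeta=\nu_1\cos\lambda F-\nu_2\sin\lambda F$ is a unit vector. The maps $a\nu_j$ are compactly supported elements of $\A^N$, so $|Ev|\le C_\tau\lambda^{-1}|v|_J$ for all $v$. On the support of $a$, the functions $|du_i|_*$ and $|dF|_*$ are bounded. It follows that
$$|(J_{\tilde u}-J_u-a^2dF^2)(v)|\le(C\tau+C'_\tau\lambda^{-1})\,|v|_J^2\qquad(\lambda\ge1),$$
where $C\tau$ comes from the term $2a\,dF(v)\,(\zeta\cdot Du\,v)$ and $C$ does not depend on $\tau$. We take $\tau$ small, then $\lambda$ large.\cqfd

\subsection{Reducing the missing information}

Fix a smooth function $\sigma>0$ on $\R^N$. For $u\in\A^N$ with compact support, put
$$R(u)=\sigma(u)^{-2}J-J_u .$$
We say that $u$ is \emph{short} if $R(u)\ge cJ$ for a constant $c>0$. The map $u=0$ is short.

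\begin{lemma}\label{stage}
Let $u$ be short, $H\subset\Theta$ compact and $\varepsilon>0$. There is a short map $\tilde u$ such that:
\begin{itemize}
\item[1)] $|\tilde u-u|\le\varepsilon$ and $\|D\tilde u-Du\|\le C_d\|R(u)\|^{1/2}+\varepsilon$ at every point, where $C_d$ depends only on $d$;
\item[2)] $\|R(\tilde u)\|\le\varepsilon$ on $H$;
\item[3)] $\tilde u(\theta)\ne\tilde u(\theta')$ whenever $\theta,\theta'\in H$ and $|\theta-\theta'|\ge\varepsilon$.
\end{itemize}
\end{lemma}

\pf Write $R=R(u)\ge cJ$. For every $v$, the form
$$Rv=\sigma(u)^{-2}Jv-\sum_idu_i(v)\,du_i$$
belongs to $\M$. Hence, for $0<\tau<1$, so do the rows $\alpha_1,\ldots,\alpha_d$ of the matrix $(1-\tau)^{1/2}(R+\tau I)^{-1/2}R$. The form $h=\sum\alpha_j^2=(1-\tau)R^2(R+\tau I)^{-1}$ satisfies
$$\tau R\le R-h\le\tau(R+I).$$
We fix $\tau$ such that $\|R-h\|\le\varepsilon/2$ on $H$. Since $\alpha_j^2\le R$, we have $|\alpha_j|\le\|R\|^{1/2}$, and $|\alpha_j|_*$ is bounded.

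Let $\eta>0$. By Corollary \ref{tools} a) and the Lebesgue number lemma, we can cover $H$ by finitely many balls $B_i$ on which there are $F_{ij}\in\A(B_i)$ with $|dF_{ij}-\alpha_j|_*\le\eta$. We take these balls of equal radius and centred on a fine lattice, so that they lie in a fixed compact neighbourhood of $H$ and their multiplicity is bounded in terms of $d$.

There are $a_i\in\A$, with compact support in $B_i$, such that $\beta=\sum a_i^2$ is at most $1$ and equals $1$ on $H$. To obtain them, take cut-off functions $b_i\in\A$ with $b=\sum b_i^2\ge1$ on $H$ and put $a_i=b_i\,\phi(b)$, where $\phi$ is smooth and $t\phi(t)^2\le1$, with equality for $t\ge1$.

We apply Lemma \ref{twist} successively to all the pairs $(a_i,F_{ij})$, with tolerances whose sum is at most $\eta$. The resulting map $\hat u$ satisfies $|\hat u-u|\le\eta$ and
$$-C\eta J\le R(\hat u)-(R-\beta h)\le C\eta J,\qquad\|D\hat u-Du\|\le C_d\|R\|^{1/2}+C\eta,$$
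where $C$ depends neither on $\eta\le1$ nor on the covering. Now $R-\beta h\ge\tau cJ$. So for small $\eta$ the map $\hat u$ is short and satisfies 1) and 2) with $\frac34\varepsilon$ in place of $\varepsilon$.

Finally, by compactness, there is a compactly supported $\chi=(\chi_1,\ldots,\chi_m)\in\A^m$ that separates all the pairs occurring in 3). Put $\tilde u=\hat u+Q\chi$, where $Q$ is an $N\times m$ matrix. Fix all the columns of $Q$ except the $l$-th. If $\tilde u(\theta)=\tilde u(\theta')$ for a pair with $\chi_l(\theta)\ne\chi_l(\theta')$, solving for the $l$-th column shows that it lies in the image of a $C^1$ map from an open subset of $\R^{2d}$ into $\R^{2d+1}$. This image is negligible. By Fubini's theorem, 3) holds for almost every $Q$. If $Q$ is small, then $\pm(R(\tilde u)-R(\hat u))\le C'\|Q\|J$, so $\tilde u$ is short and satisfies 1) and 2).\cqfd

\subsection{End of the proof of Theorem \ref{main}}

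Let $(H_n)$ be an increasing sequence of compact sets whose interiors cover $\Theta$, and let $\varepsilon_0>0$. Start from $u^0=0$, and obtain $u^n$ from $u^{n-1}$ by Lemma \ref{stage} with $H_n$ and a number $\varepsilon_n\le4^{-n}\varepsilon_0$. Let $m_n>0$ be a lower bound of $|u^n(\theta)-u^n(\theta')|$ over the pairs of $H_n$ with $|\theta-\theta'|\ge\varepsilon_n$. We choose the later tolerances so that $\sum_{p>n}\varepsilon_p<m_n/2$.

The sequence $u^n$ converges uniformly to a map $u$ with $|u|\le\varepsilon_0$, and this choice makes $u$ injective. On $H_n$ we have
$$\|Du^{n+1}-Du^n\|\le C_d\,\varepsilon_n^{1/2}+\varepsilon_{n+1},$$
so the derivatives converge locally uniformly. Thus $u$ is of class $C^1$ and
$$\sigma(u)^2\,Du^tDu=J .$$
With $\sigma=1$ this is assertion 3).

For 4), consider the sphere of radius $2$ in $\R^{2d+2}$ and its point whose coordinates are equal and positive. Let $\pi$ be the inverse stereographic projection from the tangent space at this point, identified with $\R^{2d+1}$. Then $D\pi^tD\pi=\sigma^2I$ with $\sigma(y)=(1+|y|^2/16)^{-1}$. We use this $\sigma$, and $\varepsilon_0$ so small that all the coordinates of $\pi(u)$ are positive. The probabilities
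$$f(i,\theta)=\tfrac14\,\pi_i(u(\theta))^2,\qquad1\le i\le2d+2,$$
define a regular model with $\Phi=\pi(u)$, and its information is $J$.\cqfd

\subsection{Continuous fields}

\noindent\textbf{End of the proof of Theorem \ref{cont}:} Let $J$ be continuous, and suppose that $\mathcal F$ separates the points and satisfies (\ref{sharp}). Let $\A'$ be the set of $C^1$ functions $F$ with $|dF|_*$ locally bounded. It is stable under composition with $C^1$ functions. Let $\M'$ be the set of continuous forms $\alpha$ such that, for every $\theta_0$ and $\varepsilon>0$, some $F\in\A'$ satisfies $|dF-\alpha|_*\le\varepsilon$ near $\theta_0$. Freezing a coefficient at $\theta_0$ shows that $\M'$ is a module over the continuous functions. It contains $dF$ for every $F\in\A'$.

The class $\A'$ contains cut-off functions. Indeed, let $B\Subset\Theta$ be a ball centred at $\theta_0$. By compactness there are finitely many $F_i\in\mathcal F$ such that $\sum(F_i-F_i(\theta_0))^2$ has a positive minimum on $\partial B$. We compose this sum with a narrow bump function and extend the result by zero outside $B$. Finite sums of such functions, composed with a smooth step function, give the general cut-off functions.

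Next, $\M'$ contains every $Jv$. If $|v|_J=0$ at $\theta_0$, take $F=0$. Otherwise we may suppose that $|v|_J=1$ at $\theta_0$, and (\ref{sharp}) gives $F\in\mathcal F$ with $dF_{\theta_0}(v)>1-\varepsilon$. Then, near $\theta_0$,
$$|dF-Jv|_*^2=|dF|_*^2-2\,dF(v)+|v|_J^2\le1-2\,dF(v)+|v|_J^2<2\varepsilon .$$

We can therefore repeat the proof of Lemma \ref{stage} with $\A'$, $\M'$ and $\sigma=1$, provided that we let the number of coordinates grow. Instead of using Lemma \ref{twist}, we append the two coordinates $\lambda^{-1}a\sin\lambda F$ and $\lambda^{-1}a\cos\lambda F$. This adds exactly $a^2dF^2+\lambda^{-2}da^2$ to $J_u$. Instead of adding $Q\chi$, we append a small multiple of $\chi$. Coordinates already constructed are never changed. Exhausting $\Theta$, we obtain a sequence $(F_k)_{k\ge1}$ of $C^1$ functions that separates the points and satisfies $J=\sum_kdF_k^2$ locally uniformly.

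Let $\varphi$ be the standard normal density. On $\{1,2,\ldots\}\times\R$, with the product of the counting and Lebesgue measures, consider the model
$$f((k,x),\theta)=2^{-k}\varphi\big(x-2^{k/2}F_k(\theta)\big).$$
The map $\Phi=2\sqrt f$ is an orthogonal sum of $C^1$ maps $\Phi_k$ with $D\Phi_k^*D\Phi_k=dF_k^2$. The series $\sum|dF_k|^2$ converges locally uniformly, so $\Phi$ is of class $C^1$. It is injective, and $D\Phi^*D\Phi=J$.\cqfd

\noindent\textbf{Remark B:} Each field of Theorem \ref{cont} does define an error structure in the sense of \cite{BC}. Let $\rho$ be a prior with a positive continuous density, and
$$\mathbb D=\{F\in L^2(\rho)\cap H^1_{loc}(\Theta):\ \Gamma[F]\in L^1(\rho)\}.$$
On $\mathbb D$ we have $\Gamma[F]=dF\,J^+dF^t$, where $J^+$ is the pseudo-inverse. So $\Gamma$ is quadratic and obeys the functional calculus. By (\ref{norms}), a Cauchy sequence for the graph norm converges in $H^1_{loc}$, and closedness follows from Fatou's lemma. The domain contains the constants and the cut-off functions of $\A'$, so it is dense. It need not contain the coordinates.\cqfd

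\section{Explicit criteria and counterexamples}

\subsection{Checking the hypotheses}

\begin{proposition}\label{crit}
Let $J$ be $C^\infty$ and $\theta_0\in\Theta$. Consider the condition
\begin{equation}\label{frob}
\partial_aJ(\theta_0)\,b=\partial_bJ(\theta_0)\,a\qquad\mbox{for all }a,b\in\ker J(\theta_0).
\end{equation}
a) If $J(\theta_0)$ has rank $0$, $d-1$ or $d$, then {\bf(L)} holds at $\theta_0$.

\noindent b) If {\bf(L)} holds at $\theta_0$, then so does (\ref{frob}).

\noindent c) If $J(\theta)\ge c|\theta-\theta_0|^2I$ near $\theta_0$ for some $c>0$, then (\ref{frob}) implies {\bf(L)} at $\theta_0$.
\end{proposition}

\pf Take $\theta_0=0$ and linear coordinates $(x,y)\in\R^r\times\R^{d-r}$ with $\ker J(0)=\{x=0\}$. As in (\ref{square}), $J=g(\omega)+q(dy)$ with $\omega=dx-A\,dy$, $A(0)=0$ and $q(0)=0$. For $v=(v_x,v_y)$ we have
$$Jv=g(\omega(v),\omega)+q(v_y,dy).$$
The norms $|\omega_i|_*$ are bounded, and the last term has $*$-norm at most $q(v_y)^{1/2}$. Suppose that a $C^1$ map $V$ satisfies $|dV_i-\omega_i|_*\to0$ at the origin. Then $Jv$ differs from the exact form $g(0)(v_x,dV)$ by a form whose $*$-norm tends to $0$, so (L) holds at $0$.

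a) If $r=0$ there is nothing to construct, and if $r=d$ we take $V=x$. If $r=d-1$, let $V(x,y)$ be the point where the horizontal curve through $(x,y)$ meets $\{y=0\}$. Then $dV=\partial_xV\,\omega$ and $\partial_xV(0)=I$.

b) We may suppose $a,b$ orthonormal. For $v\in\ker J(0)$, the non-negative function $v^tJv$ vanishes at $0$, so it is $O(|\theta|^2|v|^2)$. Hence the circle of radius $s$ in the plane of $a$ and $b$ has length $O(s^2)$. By Stokes' formula its circulation is $\pi s^2(\partial_aJ(0)b-\partial_bJ(0)a)+O(s^3)$, and (L) gives (\ref{frob}).

c) Condition (\ref{frob}) gives $\partial_aA(0)b=\partial_bA(0)a$ for $a,b$ in the $y$-space. So there is a homogeneous quadratic map $Q(x,y)$ such that $\partial_yQ$ is the linear part of $A$. For $V=x-Q$ we find
$$dV-\omega=-\partial_xQ\,\omega+O(|\theta|^2)\,dy .$$
Since $|dy_j|_*=O(|\theta|^{-1})$, the $*$-norm of this form tends to $0$.\cqfd

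\noindent\textbf{Remarks C: i)} If $d\le2$, or if the kernel of $J$ has dimension at most one everywhere, a smooth field is the information of a regular model if and only if it satisfies (S).

\textbf{ii)} If all the singular points satisfy the lower bound in c), they are isolated and (S) is automatic. The realization problem is then decided by the linear equations (\ref{frob}).

\textbf{iii)} In general (\ref{frob}) does not imply (L). The field
$$(dz+(x^2+y^2)\,x\,dy)^2+(x^2+y^2+z^2)^3(dx^2+dy^2)$$
satisfies (\ref{frob}), but on the circles of Section 1.1 the circulation and the length are both of order $r^4$.\cqfd

\begin{proposition}
Let $J$ be real analytic and satisfy {\bf(L)}. Then {\bf(S)} holds if and only if no non-constant analytic arc has length zero.
\end{proposition}

\pf The condition is clearly necessary. Suppose that it holds. Lemma \ref{prim} a), Lemma \ref{sard} and the first inequality of (\ref{slice}) do not use (S). In Lemma \ref{sard} the submanifolds and the charts can be taken analytic. If a non-empty laminar set had $k\ge1$, then $q$ would vanish on an open set, and the horizontal curves above segments would be analytic arcs of length zero. So $k=0$ for all of them.

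If (S) fails, there are curves $\gamma_n$ with $\ell(\gamma_n)\to0$ that join the centre of a closed ball of $\Theta$ to its boundary inside this ball. A subsequence converges, in the Hausdorff sense, to a compact set $Z$ with more than one point. By Baire's theorem, some $p\in Z$ has a neighbourhood in $Z$ contained in one laminar set $K$. The map $V$ of (\ref{slice}) at $p$ is injective on $K$ near $p$, because $k=0$.

Now take sub-arcs of the $\gamma_n$ that start at points tending to $p$ and stop on first reaching a small sphere around $p$. Their ends have a limit point $p'\in Z$ on this sphere, and $p'\in K$. Their lengths tend to $0$, so $V(p')=V(p)$ by (\ref{curves}). This is a contradiction.\cqfd

\subsection{The role of regularity}

A smooth definite metric is always induced by a smooth map. In the singular case the class $C^1$ cannot be improved, even by a H\"older exponent.

\begin{proposition}
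On $]-1,1[^2$, the smooth field $J=(1+y)\,dx^2+e^{-2/y^2}dy^2$ is the information of a regular model. No map into a Hilbert space that induces $J$ is of class $C^{1,\kappa}$ near the origin, for any $0<\kappa\le1$.
\end{proposition}

\pf The functions $x$ and $\int_0^ye^{-1/t^2}dt$ separate the points and have locally bounded error. This gives (S), and Remark C i) applies. Suppose that $\Phi$ is of class $C^{1,\kappa}$ and induces $J$. For small $y>0$, put $G(x)=\Phi(x,y)-\Phi(x,0)$ and $\eta=e^{-1/y^2}$. Then $\|G\|\le\eta$, and Taylor's formula with the increment $\eta^{1/2}$ gives $\|G'(0)\|=O(\eta^{\kappa/2})$. But $\|G'(0)\|\ge\sqrt{1+y}-1$, which is impossible as $y\to0$.\cqfd

Some smoothness of $J$ is needed in Theorem \ref{main}. The reason is Whitney's example \cite{Wh} of a $C^1$ function that is not constant on an arc of critical points.

\begin{proposition}\label{rough}
There is a continuous field on $\R^4$ that satisfies {\bf(S)} and {\bf(L)} and is not the information of a regular model.
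\end{proposition}

\pf Let $\lambda:[0,1]\to\R^2$ be the von Koch arc. It satisfies $|t-t'|\le C|\lambda(t)-\lambda(t')|^s$ with $s=\log4/\log3>1$. Let $\lambda_n$ be its $n$-th polygonal approximation, with the corners rounded in a fixed way at the scale $3^{-n}$. Then $|\lambda_n-\lambda|\le C3^{-n}$ and
\begin{equation}\label{koch}
|t-t'|\le C\big(r^s+(3/4)^nr\big),\qquad r=|\lambda_n(t)-\lambda_n(t')| .
\end{equation}
In $\R^3$, consider the arcs $\Lambda=(\lambda,0)$ and $\Lambda_n=(\lambda_n,1/n)$. On all of them we prescribe the value $t$. We prescribe the gradient $0$ on $\Lambda$, and on $\Lambda_n$ the tangential gradient of $t$, whose norm is $O((3/4)^n)$. Whitney's compatibility condition at the points of $\Lambda$ follows from (\ref{koch}) for two points of the same arc. Two points of distinct arcs, the smaller index being $n$, are at a distance $r\ge1/(n^2+n)$, and then $|t-t'|\le C(r+3^{-n})^s=o(r)$. By Whitney's extension theorem there is $\phi\in C^1(\R^3)$, equal to $t$ on all the arcs, with $\nabla\phi=0$ on $\Lambda$.

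Choose a smooth function $\Psi(x,t)$, compactly supported in $x$ and $2$-periodic in $t$, with $\partial_t\Psi=-1$ on $\{0\}\times[0,1]$ and on $\{1\}\times[1,2]$. Let $\chi_n:\R^3\to[0,1]$ be smooth and equal to $1$ near $\Lambda_n$, with disjoint compact supports that avoid $\Lambda$ and converge to it. Let $N_n\to\infty$ be even integers with $\|\nabla\chi_n\|_\infty/N_n\to0$. For $(x,y)\in\R\times\R^3$ put
$$F(x,y)=\phi(y)+\sum_nN_n^{-1}\chi_n(y)\,\Psi(N_nx,N_n\phi(y)).$$
This function is Lipschitz. Outside $\R\times\Lambda$ it is of class $C^1$, and $\nabla_yF$ extends continuously by $0$ to $\R\times\Lambda$. Take a continuous $\tau\ge0$ on $\R^3$ that vanishes exactly on $\Lambda$ and satisfies $\int_{\Lambda_n}\sqrt\tau\,|dy|\to0$. We define
$$J=dx^2+\big(|\nabla_yF|^2+\tau(y)\big)\,|dy|^2 .$$

This field is definite outside $\R\times\Lambda$. The functions $x$ and $F$ have bounded error and separate the points of $\R\times\Lambda$, so (S) holds. Hypothesis (L) follows from the first paragraph of the proof of Proposition \ref{crit}, which uses only the continuity of $J$. At the singular points one takes $V=x$.

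Let $\Phi$ be a $C^1$ map inducing $J$. Let $y$ run along $\Lambda_n$, with $x=0$ while the integer part of $N_nt$ is even and $x=1/N_n$ while it is odd. We complete this into a curve ending at $x=0$ by $N_n$ segments in the direction $x$. On the pieces where $y$ moves, $\nabla_yF=0$, so their total length tends to $0$. The segments have length $1/N_n$ and alternating orientations. By the uniform continuity of $\partial_x\Phi$ on compact sets, each pair of consecutive segments contributes $o(1/N_n)$ to the increment of $\Phi$, uniformly. In the limit, $\Phi$ takes the same value at the two ends of $\{0\}\times\Lambda$. So $\Phi$ is not injective.\cqfd

\section{Conclusion}

When the information is invertible, every continuous matrix of errors comes from a regular experiment through the fundamental identification. When it is singular this is no longer so, and Theorems \ref{main} and \ref{cont} describe exactly the error calculi that do. For smooth fields the answer is read on curves: distinct points must be at positive distance, and small loops must have a negligible circulation. These conditions also provide an algebra of quantities with continuous error, which replaces the smooth functions in the error calculus.

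Three questions remain open. Identifiability is part of the definition of a regular model and is what makes our construction local; without it, (L) is still necessary, but we have no sufficient condition. We do not know whether a finite sample space is always enough in Theorem \ref{cont}. Finally, we do not know whether the dimension $2d+1$ can be lowered to $d+1$, as in Kuiper's theorem for definite metrics.

\end{document}
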